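\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}

\title{The Price of Input Constraints in\\ Dynamical Unbalanced Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu and Rantzer added hard bounds on velocity and growth to dynamical
unbalanced optimal transport. We ask by what factor such bounds can raise the
minimal energy between two measures that can be joined with a fraction $\eps$
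of the input range to spare. Without growth, this factor is unbounded for every
$\eps$. With growth, it is governed by one number $\kappa$ read off the input
set: it is bounded if $\kappa<0$, $O(\log^2(1/\eps))$ if $\kappa=0$, and
$O(\eps^{-\kappa})$ if $\kappa>0$. These bounds hold for arbitrary compactly
supported measures, and for linear and driftless nonlinear systems. For the
Wasserstein--Fisher--Rao dynamics they are dimension-free and, under a mild
regularity condition on the input set, sharp. When the magnitude of the input
is bounded, the factor is asymptotic to $(\pi^{-1}\log(1/\eps))^2$.
\end{abstract}

\noindent\textbf{Keywords:} Unbalanced optimal transport, input constraints,
nonlinear systems.

\section{Introduction}

Unbalanced optimal transport steers one measure to another by moving mass and
by letting it grow or decay. With quadratic costs and unrestricted inputs, the
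minimal energy is the squared Wasserstein--Fisher--Rao, or
Hellinger--Kantorovich, distance \cite{CPSV,KMV,LMS}, for which fast scaling
algorithms are available \cite{scaling}. Real actuators saturate, and one
actuator may drive both motion and growth. For this reason Wu and Rantzer
\cite{WR1} confine the pair (velocity, growth rate) to a bounded convex set $F$.
They derive a dual problem over smooth Hamilton--Jacobi--Bellman subsolutions,
and in \cite{WR2} they use it to characterize reachability.

These results tell us whether a transfer is possible. They do not compare its
energy with the unconstrained one. Could a transfer that is feasible, and nearly
free without constraints, be very expensive with them? The closest work that we
know concerns balanced transport. Under a speed limit, optimal maps and
potentials were obtained in \cite{JS,BP,BPP}, and \cite{BPP} proves continuity
of the cost in the horizon for a fixed pair of measures. Integral costs are
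compared with the maximal displacement in \cite{BJR,JR}, with constants that
depend on lower bounds for the masses of balls. In the balanced case there is no
comparison of the two energies that is uniform in the measures
(Remark~\ref{rem:bal}).

In this paper, we show that controlled growth makes a uniform comparison
possible, and we find its sharp form. The worst ratio of the two energies
depends on how much growth and decay remain available to a moving particle. If
both are always available, the ratio is bounded, even on the boundary of the
reachable set. If fast motion just exhausts them, it is a squared logarithm of
the feasibility margin, and we find the leading constant. If fast motion forces
a loss or a gain, it is a power of the margin, and we find the exponent. We know
of no earlier bound on this ratio.

The upper bounds are constructive. We cut a feasible flow and an unconstrained
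flow into alternating chains, and repair each chain by two scalar recursions.
We rely on the superposition principle of Bredies, Carioni and Fanzon
\cite{BCF}. Alternating paths and path decompositions of flows with gains are
classical \cite{AMO}, and chain arguments are used for speed-limited transport
in \cite{BPP}. The idea that spare capacity keeps repairs short is familiar from
online matching \cite{BHR}.

\emph{Notations:} Measures are finite, non-negative and Borel, and $|\mu|$ is
the total mass of $\mu$. The Dirac mass at $x$ is $\delta_x$, while $\delta>0$
without a subscript is a fixed parameter. The closed Euclidean ball of radius
$r$ about the origin is $\mathbb B_r$. The letter $C$ denotes positive constants
that may change from line to line. We write $A\asymp A'$ if $A/A'$ lies between
two positive constants, and $A\sim A'$ if $A/A'\to1$. Throughout,
$\ell=\log(1/\eps)$.

\section{Problem setting}

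Let $X\subseteq\R^n$ be closed. Consider the system
\begin{equation}\label{eq:sys}
\partial_t\mu+\nabla\cdot\big(\mu\,(f(t,x)+B(t,x)u)\big)=w\mu,\qquad t\in[0,1],
\end{equation}
with input $(u,w)\in\R^k\times\R$, where $f$ and $B$ are continuous and grow at
most linearly in $x$. A \emph{flow} from $\mu_0$ to $\mu_1$ is a narrowly
continuous distributional solution with these end points, supported in a compact
subset of $X$, with Borel inputs $u(t,x),w(t,x)$ and finite \emph{energy}
\[
\int_0^1\!\!\int L(u,w)\dd\mu_t\dd t,\qquad
L(u,w)=\tfrac12|u|^2+\tfrac12\delta^2w^2 .
\]
Let $\CC(\mu_0,\mu_1)$ be the infimum of the energy. Let $\CC_F(\mu_0,\mu_1)$ be
the infimum under the constraint $(u,w)\in F(t,x)$, with
$\inf\emptyset=\infty$. This is the primal problem of \cite{WR1} with quadratic
cost.

We speak of the \emph{basic case} when $X=\R^n$, $f=0$, $B=I$ and $F$ is
constant. Then $\CC=WF_\delta^2$ is the squared Wasserstein--Fisher--Rao
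distance.

\begin{problem}[Price of the constraint]
Say that $(\mu_0,\mu_1)$ has \emph{margin} $\eps\in[0,1)$ if
$\CC_{(1-\eps)F}(\mu_0,\mu_1)<\infty$. Find the least constant
$\Pi_F(\eps)\le\infty$ such that
\[
\CC_F(\mu_0,\mu_1)\le\Pi_F(\eps)\,\CC(\mu_0,\mu_1)
\quad\text{for all pairs with margin }\eps .
\]
\end{problem}

Margin $0$ is feasibility. In the basic case, margin $\eps$ means that the
constrained system can complete the transfer in time $1-\eps$.

\medskip\noindent\textbf{Assumption H1:} The sets $F(t,x)$ are convex, their
graph is closed, and $\mathbb B_r\subseteq F(t,x)\subseteq\mathbb B_R$ for some
$r,R>0$.

\medskip\noindent\textbf{Assumption H2:} There is $C_0$ such that every
trajectory of $\dot x=f+Bu$ in $X$ on $[0,1]$ can be replaced by a trajectory in
$X$ with the same end points whose input satisfies
$\|\tilde u\|_{L^\infty}\le C_0\|u\|_{L^2}$.

\medskip
Every driftless system $\dot x=B(x)u$ satisfies H2 on every $X$ with $C_0=1$:
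reparametrize time so that $|u|$ is constant. Every linear system
$\dot x=A(t)x+B(t)u$ satisfies H2 on $\R^n$, because its minimum-norm inputs
form a finite-dimensional space of continuous functions.

\begin{rem}\label{rem:bal}
The growth input is essential, as the usual U-shaped example shows. Take the
basic case with $n\ge2$ and $F=\{|u|\le1,\ w=0\}$. Place points
$x_0,\dots,x_N$ at spacing $l=1-\eps$ along three sides of a rectangle, with
$x_0,x_N$ the ends of the missing side. That side has length
$d=\lceil2/l\rceil l$, and the two arms have length $S\in l\mathbb N$. The
measures $\sum_{i<N}\delta_{x_i}$ and $\sum_{i>0}\delta_{x_i}$ have margin
$\eps$. Moving $x_0$ to $x_N$ costs $d^2/2$.

Put $\varphi=(s-1)^+$ on the last arm, where $s$ is the distance from its
corner, and $\varphi=0$ at the other points. Under the constraint, a nonzero
displacement has length in $[l,1]$ and changes $\varphi$ by at most its length.
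Hence $\CC_F\ge l(S-1)/2$. As $S$ is arbitrary, $\Pi_F(\eps)=\infty$.
\end{rem}

From now on H1 and H2 are in force.

\section{Decomposition into chains}

An \emph{arc} $\gamma=(x,u,w)$ is a trajectory of $\dot x=f+Bu$ in $X$, together
with its input $u\in L^2$ and a growth rate $w\in L^2$. Its mass, gain and
energy are
\[
m_\gamma(t)=\exp\int_0^tw,\qquad m(\gamma)=m_\gamma(1),\qquad
e(\gamma)=\int_0^1m_\gamma L(u,w)\dd t .
\]
It is an \emph{$F$-arc} if $(u,w)\in F(t,x(t))$ for a.e.\ $t$. A measure
$\Gamma$ on arcs has the marginals
\[
\partial_0\Gamma=\int\delta_{x(0)}\dd\Gamma,\qquad
\partial_1\Gamma=\int m(\gamma)\,\delta_{x(1)}\dd\Gamma .
\]
If it is carried by $F$-arcs, we call it an \emph{$F$-plan} from
$\partial_0\Gamma$ to $\partial_1\Gamma$. The following relaxation is
essentially \cite[Theorem~1]{WR2}.

\begin{lem}\label{lem:plans}
For compactly supported $\mu_0,\mu_1$, the value $\CC_F(\mu_0,\mu_1)$ is the
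infimum of $\int e\dd\Gamma$ over the $F$-plans from $\mu_0$ to $\mu_1$.
\end{lem}

A pair with margin $\eps$ has a $(1-\eps)F$-plan, which may be expensive. It
also has a cheap flow, which may violate the constraint. We follow the first
forward and the slow part of the second backward.

\begin{defn}[Chain]
Fix $0<\eta\le r/2$. A \emph{chain} is a list of arcs
$c=(\gamma_0,\sigma_1,\gamma_1,\dots,\sigma_M,\gamma_M)$, $M\ge0$, such that
\begin{itemize}
\item $\gamma_i$ is a $(1-\eps)F$-arc from a point $x_i$ to a point $y_{i+1}$;
\item $\sigma_i$ goes from $x_i$ to $y_i$, its growth rate is constant, and its
input has size $\xi_i:=\|u\|_{L^\infty}+|w|\le\eta$.
\end{itemize}
Define masses by $p_0=1$, $q_{i+1}=m(\gamma_i)p_i$ and $p_i=q_i/m(\sigma_i)$.
Put $d_i=|\sqrt{p_i}-\sqrt{q_i}|$ and
\[
\mu_0^c=\sum_{i=0}^Mp_i\delta_{x_i},\quad
\mu_1^c=\sum_{i=1}^{M+1}q_i\delta_{y_i},\quad
E(c)=p_0+q_{M+1}+\sum_{i=1}^Mp_i\xi_i^2,\quad
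D(c)=\sum_{i=1}^Md_i^2 .
\]
\end{defn}

The arcs $\gamma_i$ carry $\mu_0^c$ to $\mu_1^c$. The slow arcs $\sigma_i$ do
the same, except that they leave the supply $p_0$ unused and the demand
$q_{M+1}$ unmet.

\begin{lem}\label{lem:chains}
Let $(\mu_0,\mu_1)$ have margin $\eps$, and let $\CC'>\CC(\mu_0,\mu_1)$. There
is a measure $P$ on chains such that
\[
\mu_j=\int\mu_j^c\dd P\quad(j=0,1),\qquad
\int E\dd P\le C\,\CC',\qquad 2\delta^2\int D\dd P\le\CC',
\]
where $C$ depends only on $\eta$, $\delta$ and $C_0$.
\end{lem}

Both lemmas are proved in the Appendix.

\section{The price of the constraint}

Let $K(t,x)$ be the projection of $F(t,x)$ on the $u$-space. For
$u\in K(t,x)$, the largest available rates of growth and of decay are
\[
w_\pm(t,x,u)=\max\{\pm w:(u,w)\in F(t,x)\}.
\]
They are concave in $u$ and upper semicontinuous. Define
\[
a_\pm=\inf_{t,\,x,\,u\in K(t,x)}w_\pm(t,x,u),\qquad
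b_\pm=\inf_{t,\,x}w_\pm(t,x,0)\ge r,\qquad
\kappa=\max\Big\{-\frac{a_+}{b_+},-\frac{a_-}{b_-}\Big\}.
\]
Thus $b_\pm$ are the rates available at $u=0$, and $a_\pm$ are the rates
available whatever $u$ is. A negative $a_+$ means that some motion forces a loss
of mass.

The next two theorems are our main results. Their proofs are in the Appendix.

\begin{thm}\label{thm:upper}
For $0<\eps\le1/2$,
\[
\Pi_F(\eps)\le C\,\Xi(\eps),\qquad
\Xi(\eps)=\begin{cases}1,&\kappa<0,\\ \log^2(1/\eps),&\kappa=0,\\
\eps^{-\kappa},&\kappa>0.\end{cases}
\]
If $\kappa<0$, the bound also holds for $\eps=0$. The constant depends only on
$\delta,r,R,C_0,a_\pm,b_\pm$.
\end{thm}

In particular, for driftless systems the constant is independent of the
dimension, the vector fields and the set $X$.

\begin{thm}\label{thm:sharp}
In the basic case, for every $n\ge1$, the following hold as $\eps\to0$.
\begin{enumerate}
\item[(i)] $\Pi_F(\eps)$ stays bounded if and only if $\kappa<0$. If $\kappa>0$,
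then $\Pi_F(\eps)=\eps^{-\kappa+o(1)}$.
\item[(ii)] If $\kappa>0$ and $w_\pm$ are H\"older continuous on $K$, then
$\Pi_F(\eps)\asymp\eps^{-\kappa}$.
\item[(iii)] If $\kappa=0$ and $w_\pm$ are H\"older continuous on $K$, then
\[
\Pi_F(\eps)\sim\Big(\frac{\lambda}{\pi}\log\frac1\eps\Big)^2,\qquad
\lambda=\max_\pm\frac{V_\pm}{\delta b_\pm},
\]
where $V_\pm=\max\{|u|:u\in K,\ w_\pm(u)=0\}$ and $\max\emptyset=0$.
\end{enumerate}
\end{thm}

The exponent has a simple explanation. Think of a line of depots with a small
extra demand at one end. Each depot ships nearly all its stock forward, and is
refilled by the depot behind it. The margin lets the first depot keep a fraction
of order $\eps$. What is kept grows by the factor $e^{b_+}$, so the next depot
can keep a fraction $e^{b_+}$ times larger. The disturbance therefore reaches
about $\ell/b_+$ depots. Meanwhile the shipments increase by the factor
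$e^{-a_+}$ per depot, up to $\eps^{a_+/b_+}$ times the demand.

The H\"older condition holds for all polytopes and ellipsoids. Reading off
$a_\pm$, $b_\pm$ and $V_\pm$ gives the following examples.

\begin{cor}
Consider the basic case, and let $V,G,\varrho>0$.
\begin{enumerate}
\item[(a)] Separate actuators. If $F=\{|u|\le V,\ |w|\le G\}$, then every pair
is either infeasible or satisfies $WF_\delta^2\le\CC_F\le C\,WF_\delta^2$, with
$C=C(V,G,\delta)$.
\item[(b)] A shared budget. If $F=\{|u|^2+\delta^2w^2\le V^2\}$, then
$\Pi_F(\eps)\sim\pi^{-2}\log^2(1/\eps)$ for all $V$, $\delta$ and $n$.
\item[(c)] Resistive losses. If
$F=\{|u|\le V,\ -G-\varrho V^2\le w\le G-\varrho|u|^2\}$, then
$\kappa=\varrho V^2/G-1$. The price is bounded if $\varrho V^2<G$, asymptotic to
$(V\ell/(\pi\delta G))^2$ if $\varrho V^2=G$, and of order
$\eps^{1-\varrho V^2/G}$ if $\varrho V^2>G$.
\end{enumerate}
\end{cor}

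\begin{rem}
The pairs that attain the rates in Theorem~\ref{thm:sharp} lie on a segment of
length $O(\ell)$. The theorem thus gives the best bound valid on all compact
state spaces. We do not claim that the rates are attained on one fixed bounded
$X$ as $\eps\to0$.
\end{rem}

\section{A repair algorithm}\label{sec:alg}

We now build a cheap $F$-plan from $\mu_0^c$ to $\mu_1^c$. It uses the arcs
$\gamma_i$ near the two ends of the chain and the slow arcs in between. The
trajectories are kept. Only their loads and growth rates change.

Along $\gamma_i$, put
\[
Z_i^\pm=\int_0^1w_\pm(t,x,u)\dd t\ge a_\pm,\qquad
\tau_i^\pm=Z_i^\pm\mp\log m(\gamma_i).
\]
By using a fixed convex combination of $w_+$ and $-w_-$ as the growth rate, we
can multiply the gain by any factor in $[e^{-\tau_i^-},e^{\tau_i^+}]$ and obtain
an $F$-arc. If $(u,w)\in(1-\eps)F$, then $(u,w\pm\eps r)\in F$ by convexity.
Hence $\tau_i^\pm\ge\eps r$.

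For $\sigma_i$, put $b_i^\pm=b_\pm(1-\xi_i/r)\ge b_\pm/2$. By convexity,
$F(t,x)$ contains every $(u,w)$ with
$-b_-(1-|u|/r)\le w\le b_+(1-|u|/r)$. Since $b_\pm\ge r$, we can add any number
in $[-b_i^-,b_i^+]$ to the constant growth rate of $\sigma_i$ and obtain an
$F$-arc.

Let $\gamma_i$ take the mass $\alpha_ip_i$ and deliver $\beta_{i+1}q_{i+1}$. Let
$\sigma_i$ take $(1-\alpha_i)p_i$ and deliver $(1-\beta_i)q_i$. Arcs with zero
load are dropped. This is an $F$-plan from $\mu_0^c$ to $\mu_1^c$ provided that
the fractions lie in $[0,1]$, that $\alpha_0=\beta_{M+1}=1$, and that
\begin{equation}\label{eq:adm}
\begin{aligned}
\beta_{i+1}&\le e^{\tau_i^+}\alpha_i,&
\alpha_i&\le e^{\tau_i^-}\beta_{i+1}&&(0\le i\le M),\\
1-\beta_i&\le e^{b_i^+}(1-\alpha_i),\quad&
1-\alpha_i&\le e^{b_i^-}(1-\beta_i)\quad&&(1\le i\le M).
\end{aligned}
\end{equation}

\begin{algorithm}[h]
\begin{enumerate}
\item Forward sweep. Starting from $\alpha_0^-=1$, compute
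\[
\beta_{i+1}^-=e^{-\tau_i^-}\alpha_i^-,\qquad
1-\alpha_i^-=\min\{1,\ e^{b_i^-}(1-\beta_i^-)\}.
\]
\item Backward sweep. Starting from $\beta_{M+1}^+=1$, compute
\[
\alpha_i^+=e^{-\tau_i^+}\beta_{i+1}^+,\qquad
1-\beta_i^+=\min\{1,\ e^{b_i^+}(1-\alpha_i^+)\}.
\]
\item Set $\alpha_i=\max\{\alpha_i^-,\alpha_i^+\}$ and
$\beta_i=\max\{\beta_i^-,\beta_i^+\}$.
\end{enumerate}
\caption{Repair of a chain}
\end{algorithm}

Along the list $\alpha_0,\beta_1,\alpha_1,\dots,\alpha_M,\beta_{M+1}$, the
forward sweep is nonincreasing and the backward sweep is nondecreasing. It
follows that each sweep satisfies \eqref{eq:adm}. Every inequality in
\eqref{eq:adm} bounds one unknown by an increasing function of another, so the
maximum of two solutions is a solution. The maximum also meets both end
conditions.

The algorithm therefore returns an $F$-plan from $\mu_0^c$ to $\mu_1^c$, which
depends measurably on $c$. Let $\mathcal R(c)$ be its energy.

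\begin{lem}\label{lem:repair}
For $\eps$, $\Xi$ and $C$ as in Theorem~\ref{thm:upper}, we have
$\mathcal R(c)\le C\,\Xi(\eps)E(c)$. Under the hypotheses of
Theorem~\ref{thm:sharp}(iii), if all $\gamma_i$ have constant inputs, then
\begin{equation}\label{eq:fine}
\mathcal R(c)\le
\max_\pm\frac{2V_\pm^2+4\eta}{\pi^2b_\pm^2(1-\eta/r)^2}\;\ell^2D(c)
+C_\eta\,\ell^{3/2}E(c),
\end{equation}
where $C_\eta$ depends only on $F$, $\delta$ and $\eta$.
\end{lem}

\section{Conclusion}

When growth can be controlled in both directions, hard input bounds raise the
energy by a factor that can be bounded in terms of the feasibility margin,
uniformly in the measures. The shape of the input set decides whether this factor
is bounded, logarithmic or polynomial. We leave open the sharp dependence on a
fixed bounded state space, and the case of nonlinear systems with drift for which
H2 fails.

\section*{Appendix}

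\begin{proof}[Proof of Lemma~\ref{lem:plans}]
Apply Theorem~\ref{thm:BCF} below to a constrained flow. Since $w$ is bounded,
$h(t)=h(0)\exp\int_0^tw$ along almost every curve. Weighting the curves by
$h(0)$ gives an $F$-plan with the same marginals and energy.

Conversely, given an $F$-plan, put
$\mu_t=\int m_\gamma(t)\delta_{x(t)}\dd\Gamma$. By Gronwall's inequality the
supports lie in one compact set. Let $(u,w)(t,x)$ be the conditional mean of the
input given $(t,x(t))$, under the measure $m_\gamma(t)\dd t\dd\Gamma$. Since the
dynamics are affine in the input, \eqref{eq:sys} holds. The constraint holds by
convexity, and the energy is at most $\int e\dd\Gamma$ by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chains}]
\emph{Step 1: the slow arcs.} Take an unconstrained flow of energy at most
$\CC'$, and let $\Lambda$ be the measure given by Theorem~\ref{thm:BCF}. For a
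curve $(x,h)$ put $e=\int_0^1hL(u,w)\dd t$, so that $\int e\dd\Lambda\le\CC'$.
From $\dot h=wh$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:hell}
2\delta^2\big(\sqrt{h(t)}-\sqrt{h(0)}\big)^2\le e\qquad(0\le t\le1).
\end{equation}
Fix $0<\zeta\le\delta^2/2$. Call the curve \emph{slow} if $h(0)>0$ and
$e\le\zeta h(0)$. By \eqref{eq:hell}, every other curve satisfies
$h(0)+h(1)\le C_\zeta e$.

On a slow curve, \eqref{eq:hell} gives $h\ge h(0)/4$, and
$\|u\|_{L^2}^2+\log^2(h(1)/h(0))\le Ce/h(0)$. By H2 there is an arc $\sigma$
with the same end points, with constant growth rate $\log(h(1)/h(0))$, and whose
input has size $\xi$ with $\xi^2\le Ce/h(0)\le C\zeta$. Choose $\zeta$ so that
$C\zeta\le\eta^2$. The Jankov--von Neumann selection theorem lets us choose
$\sigma$ measurably.

For $0<\theta<1$, let $\Sigma$ be the image of
$(1-\theta)h(0)\Lambda|_{\rm slow}$ under this choice. Put
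$\nu_j=\mu_j-\partial_j\Sigma$, so that $\theta\mu_j\le\nu_j\le\mu_j$. If
$\theta(|\mu_0|+|\mu_1|)\le\CC'$, as we may assume, then
\begin{equation}\label{eq:Sigma}
|\nu_0|+|\nu_1|+\int\xi^2\dd\Sigma\le C\,\CC',\qquad
2\delta^2\int\big(1-\sqrt{m(\sigma)}\big)^2\dd\Sigma\le\CC'.
\end{equation}

\emph{Step 2: the chains.} Let $\Gamma$ be a $(1-\eps)F$-plan from $\mu_0$ to
$\mu_1$, which exists by Lemma~\ref{lem:plans}. Generate a chain as follows.
Distribute $x_0$ according to $\nu_0$. Given $x_i$, draw $\gamma_i$ from
$\Gamma$ conditioned to start at $x_i$. At its end point $y_{i+1}$, stop with
probability $\frac{{\rm d}\nu_1}{{\rm d}\mu_1}(y_{i+1})\ge\theta$. Otherwise,
draw $\sigma_{i+1}$ from the measure $m(\sigma)\Sigma$ conditioned to end at
$y_{i+1}$, and let $x_{i+1}$ be its starting point. The process stops almost
surely, and so defines a measure $P$ on chains with $|P|=|\nu_0|$.

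Define positive linear maps by
\[
T(\varphi\mu_0)=\partial_1\big(\varphi(x(0))\,\Gamma\big),\qquad
T'(\psi\mu_1)=\partial_0\big(\psi(x(1))\,\Sigma\big).
\]
If the law of $x_i$ weighted by $p_i$ is $\varphi\mu_0$, then the law of
$y_{i+1}$ weighted by $q_{i+1}$ is $T(\varphi\mu_0)=:\psi\mu_1$. The part of it
that stops is $\psi\nu_1$. The law of $\sigma_{i+1}$ weighted by $p_{i+1}$ is
$\psi(x(1))\Sigma$. By induction, the conditional laws are almost surely well
defined, and
\[
\int_{\{M\ge i\}}p_i\delta_{x_i}\dd P=(T'T)^i\nu_0 .
\]
Now $T\mu_0=\mu_1$ and $T'\mu_1=\mu_0-\nu_0\le(1-\theta)\mu_0$. Hence
\[
\mu_0-\sum_{i<N}(T'T)^i\nu_0=(T'T)^N\mu_0\le(1-\theta)^N\mu_0 ,
\]
and letting $N\to\infty$ gives $\int\mu_0^c\dd P=\mu_0$. Applying $T$ gives
$\int\mu_1^c\dd P=\mu_1$. So the densities $\psi$ of the successive steps sum to
$1$, which yields
\[
\int q_{M+1}\dd P=|\nu_1|,\qquad\int\sum_{i=1}^Mp_i\delta_{\sigma_i}\dd P=\Sigma .
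\]
The two estimates now follow from \eqref{eq:Sigma}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
Since $\xi_i\le r/2$, we have $p_i\asymp q_i$ and $d_i\le C\xi_i\sqrt{p_i}$.
Thus $D\le CE$.

Reading the chain backward exchanges $(p,\alpha,-)$ with $(q,\beta,+)$ in the two
sweeps. It therefore suffices to estimate the forward sweep. Write $a,b,b_i,Z_i$
for $a_-,b_-,b_i^-,Z_i^-$, and put
\[
\rho_i=\sqrt{\alpha_i^-p_i},\qquad s_i=1-\alpha_i^-,\qquad
J=\max\{i:\alpha_i^->0\}.
\]
By construction $\beta_i^-q_i=e^{-Z_{i-1}}\rho_{i-1}^2$ and
$\alpha_i^-\le\beta_i^-\le\alpha_{i-1}^-$. Hence
\begin{align}
\rho_i&\le e^{-Z_{i-1}/2}\rho_{i-1}+d_i&&(1\le i\le M),\label{eq:rho}\\
s_i&\ge e^{b_i}s_{i-1}&&(1\le i\le J).\label{eq:s}
\end{align}
Also $\rho_0^2\le E$. If $\eps>0$ and $J\ge1$, then
$s_1\ge1-e^{-\eps r}\ge\eps/C$. Since $s_J\le1$, for $\eps>0$ we get
\begin{equation}\label{eq:J}
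J+1\le\frac{\ell}{b(1-\eta/r)}+C .
\end{equation}

\emph{Step 1: the slow arcs.} The new growth rate of $\sigma_i$ is constant and
bounded by $R$. So, with its load, this arc costs at most
\[
Cp_i\xi_i^2+C\Big(\sqrt{(1-\alpha_i)p_i}-\sqrt{(1-\beta_i)q_i}\Big)^2
\le Cp_i\xi_i^2+Cp_i|\alpha_i-\beta_i| .
\]
We have $|\alpha_i-\beta_i|\le(\beta_i^--\alpha_i^-)+(\alpha_i^+-\beta_i^+)$.
The first term vanishes for $i>J+1$, and
\[
p_i(\beta_i^--\alpha_i^-)\le p_i\beta_i^-s_i\le C\rho_{i-1}^2s_i .
\]
By \eqref{eq:s}, the $s_i$ with $i\le J+1$ have sum at most $C$. Let $\rho_*^2$
be the largest of all the numbers $\alpha_i^-p_i$ and $\beta_i^+q_i$. We conclude
that the slow arcs together cost at most $C(E+\rho_*^2)$.

\emph{Step 2: the three regimes.} The arc $\gamma_i$ costs at most
$C\alpha_ip_i\le C(\alpha_i^-p_i+\beta_{i+1}^+q_{i+1})$. For the first claim it
is thus enough to show that $\sum\rho_i^2\le C\,\Xi E$.

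If $a>0$, then \eqref{eq:rho} gives
$\|\rho\|_2\le\rho_0+e^{-a/2}\|\rho\|_2+\sqrt D$. So $\sum\rho_i^2\le CE$, even
for $\eps=0$.

If $a\ge0$ and $\eps>0$, then \eqref{eq:rho} and \eqref{eq:J} give
\begin{equation}\label{eq:max}
\max_i\rho_i\le\rho_0+\sum_{j=1}^Jd_j\le C\sqrt{\ell E}.
\end{equation}
So $\sum\rho_i^2\le C\ell^2E$. This suffices when $a=0$, since then $\kappa\ge0$.

If $a<0$, put $\kappa'=-a/b\in(0,\kappa]$. The number
$e^{-\kappa'b_i/2}=e^{a(1-\xi_i/r)/2}$ is at most $e^{a/2}+C\xi_i$, and also at
most $e^{a/4}<1$. Moreover $d_i+\xi_i\rho_i\le C\sqrt E$. For a sufficiently
large constant $A$, \eqref{eq:rho} therefore gives
\[
e^{-\kappa'b_i/2}\big(\rho_i+A\sqrt E\big)
\le\rho_{i-1}+C\sqrt E+e^{a/4}A\sqrt E\le\rho_{i-1}+A\sqrt E .
\]
By \eqref{eq:s}, the sequence $s_i^{-\kappa'/2}(\rho_i+A\sqrt E)$ is
nonincreasing for $1\le i\le J$. Its first term is at most
$C\eps^{-\kappa'/2}\sqrt E$. Hence $\rho_i^2\le C\eps^{-\kappa'}Es_i^{\kappa'}$
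for these $i$, and $\sum_{i\le J}s_i^{\kappa'}\le C$ by \eqref{eq:s}. This proves
the first claim.

\emph{Step 3: the leading constant.} Now $a_\pm\ge0$, and constants may depend
on $F$ and $\eta$. Let $I$ be the last index with $\alpha_I^-\ge\alpha_I^+$. By
the monotonicity of the sweeps, both loads of $\gamma_i$ come from the forward
sweep if $i<I$, and from the backward sweep if $i>I$. By Step~1 and
\eqref{eq:max}, the arc $\gamma_I$ and all the slow arcs cost at most $C\ell E$.

Among the arcs with $i<I$, those with a positive load have
$i<N:=\min\{I,J+1\}$. Such an arc runs with the constant input $(u_i,-Z_i)$,
where $Z_i=w_-(u_i)\ge0$. Its mass does not increase, so it costs at most
$\rho_i^2L(u_i,Z_i)$. By continuity and compactness, there is $\zeta>0$ such that
\[
w_-(u)\le\zeta\quad\Longrightarrow\quad L(u,w_-(u))\le V_-^2/2+\eta .
\]
Summing \eqref{eq:rho} gives
\[
\sum_{i<N}(1-e^{-Z_i/2})\rho_i\le\rho_0+\sum_{j=1}^Nd_j\le C\sqrt{\ell E}.
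\]
So the arcs with $Z_i>\zeta$ together cost at most $C\ell E$.

For the others, suppose that $N\ge1$. Let $U$ be the continuous piecewise linear
function with $U(i)=\sum_{j=1}^id_j$ for $0\le i<N$ that is constant on
$[N-1,N]$. It is nondecreasing and $U(0)=0$. By Wirtinger's inequality,
\[
\sum_{i<N}U(i)^2\le\int_0^NU^2\le\frac{4N^2}{\pi^2}\int_0^N\dot U^2
\le\frac{4N^2}{\pi^2}\sum_{j<I}d_j^2 .
\]
Since $\rho_i\le\rho_0+U(i)$, it follows from \eqref{eq:J} that the arcs
$\gamma_i$ with $i<I$ cost at most
\[
\frac{2V_-^2+4\eta}{\pi^2b_-^2(1-\eta/r)^2}\,\ell^2\sum_{j<I}d_j^2
+C\ell^{3/2}E .
\]
The symmetric estimate for $i>I$ involves only the $d_j$ with $j>I$ in its
leading term. Adding the two estimates proves \eqref{eq:fine}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\eta=r/2$ and the measure $P$ of Lemma~\ref{lem:chains}. Integrating the
plans of Section~\ref{sec:alg} against $P$ gives an $F$-plan from $\mu_0$ to
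$\mu_1$. By Lemmas~\ref{lem:plans}--\ref{lem:repair},
\[
\CC_F(\mu_0,\mu_1)\le\int\mathcal R\dd P\le C\,\Xi(\eps)\,\CC' .
\]
Let $\CC'$ decrease to $\CC(\mu_0,\mu_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Step 1: upper bounds.} Theorem~\ref{thm:upper} gives those in (i) and
(ii). For (iii), replace the input of each $\gamma_i$ by its time average. This
preserves the end points, the gain and the constraint. Integrating
\eqref{eq:fine} against $P$ gives
\[
\limsup_{\eps\to0}\frac{\Pi_F(\eps)}{\ell^2}\le
\max_\pm\frac{V_\pm^2+2\eta}{\pi^2\delta^2b_\pm^2(1-\eta/r)^2}.
\]
Now let $\eta\to0$.

\emph{Step 2: a family of examples.} Time reversal shows that $\Pi_{-F}=\Pi_F$,
and passing to $-F$ exchanges the two signs. We may therefore assume that the
sign $+$ attains the maximum defining $\kappa$, and in (iii) the one defining
$\lambda$. Write $a=a_+$ and $b=b_+$. In the rest of the proof, $C$ depends only
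on $F$ and $\delta$.

Fix $v\in\partial K$ and put $W(s)=w_+(sv)$. This function is concave and upper
semicontinuous on a compact interval, hence continuous, and $W(0)=b$. Choose
$0<\theta\le1/4$ and an integer $N\ge1$ with
\begin{equation}\label{eq:N}
\eps e^{bN}\le\theta^2 .
\end{equation}
For $1\le j\le N$ define
\[
\theta_j=\theta e^{-bj/2},\quad l_j=(1-\eps)(1-\theta_j),\quad
g_j=(1-\eps)W(1-\theta_j),\quad\tau_j=W(l_j)-g_j .
\]
Then $(l_jv,g_j)\in(1-\eps)F$, so $\tau_j\ge0$. Also $l_j>1-2\theta\ge1/2$.
Comparing the slopes of $W$ on $[l_j,1-\theta_j]$ and $[1-\theta_j,1]$ gives
$\tau_j\le3R\eps/\theta_j$. Hence \eqref{eq:N} implies
\begin{equation}\label{eq:tau}
\sum_{j=1}^N\tau_je^{b(N-j)}\le C\theta .
\end{equation}

For $0\le j\le N$ put $x_j=-(l_1+\dots+l_j)v$ and $G_j=g_1+\dots+g_j$. Given
numbers $0=\rho_0<\rho_1\le\dots\le\rho_N$, put
$p_j=\rho_j^2e^{-G_j}$ and, for $j<N$, $q_j=\rho_{j+1}^2e^{-G_j}$. Consider
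\[
\mu_0=\sum_{j<N}p_j\delta_{x_j}+A\delta_{x_N},\qquad
\mu_1=\sum_{j<N}q_j\delta_{x_j}+A\delta_{x_N}.
\]
For large $A$ this pair has margin $\eps$. Indeed, for $1\le j\le N$ the input
$(l_jv,g_j)$ turns the mass $p_j$ at $x_j$ into the mass $q_{j-1}$ at $x_{j-1}$.
The remaining mass $A-p_N$ rests at $x_N$ and grows back to $A$.

Without the constraint, we can keep all atoms at rest and interpolate the square
roots of their masses linearly. This gives
\begin{equation}\label{eq:cheap}
\CC(\mu_0,\mu_1)\le2\delta^2\sum_{j<N}(\rho_{j+1}-\rho_j)^2e^{-G_j}.
\end{equation}

\emph{Step 3: every $F$-plan makes nearly the same shipments.} Take any
$F$-plan from $\mu_0$ to $\mu_1$. By convexity, an arc from $x_j$ to $x_i$ with
gain $m$ satisfies $(x_i-x_j,\log m)\in F$. Since $sv\notin K$ for $s>1$, and
any two steps $l_j$ sum to more than $1$, we must have $i\ge j-1$.

Put $\psi_j=\exp\sum_{i=1}^j(W(l_i)-b)$. We claim that every such arc satisfies
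\begin{equation}\label{eq:cert}
m\psi_i\le e^b\psi_j .
\end{equation}
For $i=j-1$ this says that $m\le e^{W(l_j)}$. For $i\ge j$, put
$s=l_{j+1}+\dots+l_i$ and let $\chi$ be a supergradient of $W$ at $0$. Then
$m\le e^{W(-s)}\le e^{b-\chi s}$ and $\psi_i\le e^{\chi s}\psi_j$, which proves
\eqref{eq:cert}. This inequality is a discrete form of the reachability
certificates of \cite{WR2}.

For $1\le k\le N$, let $Q_k$ be the mass delivered to $x_{k-1}$ by the arcs that
start at $x_k$. All other mass delivered to $x_0,\dots,x_{k-1}$ starts at one of
these same points. By \eqref{eq:cert},
\[
\sum_{i<k}\psi_iq_i\le\sum_{j<k}S_j+\psi_{k-1}Q_k,\qquad S_j:=e^b\psi_jp_j .
\]
Here $S_0=0$, $\psi_{j-1}q_{j-1}=e^{-\tau_j}S_j$ and
$\psi_{k-1}=e^{-W(l_k)}S_k/p_k$. Since $q_j\ge p_j$, we also have
$S_{j+1}\ge\psi_jq_j\ge e^{-b}S_j$. With \eqref{eq:tau} we obtain
\begin{equation}\label{eq:forced}
\frac{e^{-W(l_k)}Q_k}{p_k}\ge1-\sum_{j=1}^k\tau_j\frac{S_j}{S_k}\ge1-C\theta .
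\end{equation}

These shipments cannot be made cheaply. Put $a_0=\min\{a,0\}$. On an $F$-arc from
$x_k$ to $x_{k-1}$, Jensen's inequality gives, for every $t$,
\[
\int_t^1w\le\int_0^1w_+(u)-a_0\le W(l_k)-a_0 .
\]
Thus $m_\gamma(t)\ge e^{a_0-W(l_k)}m(\gamma)$, and
$e(\gamma)\ge\frac12l_k^2|v|^2e^{a_0-W(l_k)}m(\gamma)$. Integrate over these
arcs, sum over $k$, and use \eqref{eq:forced} and \eqref{eq:cheap}. The result is
\begin{equation}\label{eq:ray}
\Pi_F(\eps)\ge(1-C\theta)\,\frac{e^{a_0}|v|^2}{4\delta^2}\cdot
\frac{\sum_{j=1}^N\rho_j^2e^{-G_j}}
{\sum_{j=0}^{N-1}(\rho_{j+1}-\rho_j)^2e^{-G_j}} .
\end{equation}

\emph{Step 4: choice of the parameters.} For all $j\le N$,
\[
|G_j-jW(1)|\le\Delta:=\eps NR+\sum_{i=1}^N|W(1-\theta_i)-W(1)| .
\]
By concavity, $a$ is the infimum of $w_+$ over $\partial K$. Note also that
$|v|\ge r$.

Suppose that $a<0$. Fix $\theta$ with $C\theta\le1/2$, take the largest $N$
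allowed by \eqref{eq:N}, and let $\rho_j=1$ for $j\ge1$. Then $N=\ell/b+O(1)$,
and \eqref{eq:ray} gives
\[
\Pi_F(\eps)\ge C^{-1}e^{-G_N}\ge C^{-1}e^{-\Delta}\,\eps^{W(1)/b}.
\]
By continuity of $W$ we have $\Delta=o(N)$. Since $W(1)$ can be taken arbitrarily
close to $a$, this proves the exponent in (i). If $w_+$ is H\"older continuous,
we can take $W(1)=a$, and $\Delta$ stays bounded. This proves (ii).

Suppose that $a=0$, and let $N$ be given. Choose $v$ with $0\le W(1)\le1/N$.
Choose $\theta$ so small that $C\theta\le1/2$ and that $\Delta\le1$ for all small
$\eps$. For such $\eps$, \eqref{eq:N} holds, and \eqref{eq:ray} with $\rho_j=1$
for $j\ge1$ gives $\Pi_F(\eps)\ge N/C$. Hence $\Pi_F(\eps)\to\infty$, which
completes (i).

Finally, in case (iii), choose $v\in K$ with $w_+(v)=0$ and $|v|=V_+$. Since
$w_+\ge0$ is concave and $w_+(0)>0$, the point $v$ lies on $\partial K$. Take
$\theta=1/\ell$ and the largest $N$ allowed by \eqref{eq:N}. Then $N\sim\ell/b$,
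and $\Delta\to0$ by H\"older continuity. For $\rho_j=\sin(\pi j/(2N))$,
\[
\sum_{j=1}^N\rho_j^2\ge\frac N2,\qquad
\sum_{j<N}(\rho_{j+1}-\rho_j)^2
\le\int_0^N\frac{\pi^2}{4N^2}\cos^2\frac{\pi s}{2N}\dd s=\frac{\pi^2}{8N}.
\]
So \eqref{eq:ray} gives
$\Pi_F(\eps)\ge(1-o(1))V_+^2\ell^2/(\pi^2\delta^2b^2)$, which matches Step~1.
\end{proof}

We used the following result, which is \cite[Theorem~1.1]{BCF} applied on a large
ball.

\begin{thm}[Bredies--Carioni--Fanzon]\label{thm:BCF}
Let $\mu_t$ be a narrowly continuous solution of
$\partial_t\mu+\nabla\cdot(\mu v)=w\mu$, supported in a fixed compact set, with
$v,w$ Borel and $\int_0^1\!\int(|v|^2+w^2)\dd\mu_t\dd t<\infty$. Then there is a
measure $\Lambda$ on narrowly continuous curves $t\mapsto h(t)\delta_{x(t)}$,
$h\ge0$, such that $\mu_t=\int h(t)\delta_{x(t)}\dd\Lambda$ for all $t$. It is
concentrated on solutions of $\dot h=w(t,x)h$ on $(0,1)$ and $\dot x=v(t,x)$ on
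$\{h>0\}$.
\end{thm}

\end{document}
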